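\documentclass[12pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[prop]{Definition}
\newtheorem{cnd}[prop]{Condition}
\newtheorem{rem}[prop]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\mm}{\mathfrak m}
\newcommand{\e}{\varepsilon}
\newcommand{\ut}{\underline\theta}
\newcommand{\wdh}{\widehat}
\newcommand{\wdt}{\widetilde}
\allowdisplaybreaks

\title{Long-Term Average Impulse and Singular Control of a Growth Model with Infinite Speed Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
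\maketitle

\begin{abstract}
Helmes, Stockbridge and Zhu solved long-term average impulse and singular control problems for growth diffusions whose speed measure is finite near the lower boundary. We show that their conclusions can fail without this hypothesis, and describe what replaces them. Our diffusions live on $(0,\infty)$ and have locally Lipschitz coefficients of linear growth. The lower boundary is non-attracting with infinite speed measure, and the drift has finite boundary limits, the one at infinity being positive. Every fixed-threshold policy then has supply rate zero, and the fixed cost does not affect the value. Nevertheless, the value is at least $1/12$ of the lower limit of the finite-horizon average values, and a necessary and sufficient condition is given for a positive sustainable supply rate. For models obeying a nondegenerate generalized arcsine law, the problem is solved explicitly. In this class an optimal policy tracks a fixed quantile of the uncontrolled process, no stationary Markov policy improves on doing nothing, and $1/12$ can be replaced by the sharp constant $1/e$. In one example the stationary, long-term average, vanishing-discount and limiting finite-horizon values are $0$, $1-\beta^2$, $1/e$ and $1/2$, where $\beta=0.8399\ldots$ is Shepp's constant from the Chow--Robbins problem.
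\end{abstract}

\section{Introduction}\label{sect-intro}

This paper studies the harvesting problems of \citet{HSZ} for a resource that recovers so slowly from depletion that the mean time to regrow from one level to a higher one is infinite. Two questions motivate the study. The applied one is whether such a resource can be harvested sustainably at all. The mathematical one is whether finite mean regrowth times are merely a convenience of the renewal method or are needed for its conclusions. The latter bears on two directions proposed at the end of that paper: weakening the hypotheses, and relating the long-term average problem to the discounted and finite-horizon problems.

Left to itself, the resource evolves on $\I=(0,\infty)$ according to
\begin{equation}\label{e:X0}
dX_0(t)=\mu(X_0(t))\,dt+\sigma(X_0(t))\,dW(t),\qquad X_0(0)=x_0,
\end{equation}
where $W$ is a standard Brownian motion and $x_0\in\I$ is fixed. A singular control is a nondecreasing process $Z$ recording the cumulative harvest. It produces the state $X=X^Z$ given by
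\begin{equation}\label{e:X}
X(t)=x_0+\int_0^t\mu(X(v))\,dv+\int_0^t\sigma(X(v))\,dW(v)-Z(t).
\end{equation}
The manager receives a price $p>0$ per unit harvested and a subsidy at rate $\gamma c(X(t))$. Here $\gamma\ge0$, and $c$ increases from $0$ to $1$. Her rewards are
\[
\wdh J_T(Z):=\EE\left[\int_0^T\gamma c(X(t))\,dt+pZ(T)\right],\qquad
\wdh J(Z):=\liminf_{T\to\infty}T^{-1}\wdh J_T(Z),
\]
and her supply rate is $\mathfrak z(Z):=\liminf_{T\to\infty}T^{-1}\EE[Z(T)]$.

An impulse policy $R=\{(\tau_k,Y_k)\}$ removes the amount $Y_k$ at time $\tau_k$ and pays a fixed cost $K>0$ each time. With $Z^R(t):=\sum_kI_{\{\tau_k\le t\}}Y_k$, its rewards are
\[
J_T(R):=\wdh J_T(Z^R)-K\sum_{k}\PP(\tau_k\le T),\qquad J(R):=\liminf_{T\to\infty}T^{-1}J_T(R).
\]
We write $V:=\sup_RJ(R)$, $\wdh V:=\sup_Z\wdh J(Z)$ and $V_T:=\sup_RJ_T(R)$.

Assuming that the speed measure is finite near the lower boundary, along with some further conditions, \citet{HSZ} reach three conclusions. A $(w,y)$-policy, which cuts the state to $w$ whenever it reaches $y$, solves the impulse problem. Reflection at a fixed level solves the singular problem. The fixed cost causes a strict loss, so that $V<\wdh V$.

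We assume instead that the speed measure is infinite near the non-attracting boundary $0$, and that $\mu$ has a limit $\delta\in(0,\infty)$ at infinity; Condition~\ref{diff-cnd} lists the full hypotheses. All $(w,y)$-policies and reflection policies then earn zero, and $V=\wdh V$ for every $K$. The problem is governed by
\begin{equation}\label{e:theta}
\theta(t):=\PP(X_0(t)>x_0),\qquad \Theta(T):=\int_0^T\theta(t)\,dt,\qquad \ut:=\liminf_{T\to\infty}\frac{\Theta(T)}T.
\end{equation}
A positive supply rate is attainable if and only if $\ut>0$. With $\bar r:=\gamma+p\delta$, we prove that
\begin{equation}\label{e:intro-general}
\tfrac1{12}\,\bar r\,\ut\le V\le\bar r\,\ut=\liminf_{T\to\infty}V_T/T.
\end{equation}

Our main result is an exact solution when the time that $X_0$ spends above $x_0$ obeys the generalized arcsine law with index $\alpha\in(0,1)$ and mean $\vartheta\in(0,1)$; see Condition~\ref{arc-cnd}. Let $\G$ be gamma distributed with shape $1-\alpha$ and mean $1$. Then $V$ is the unique root $\Lambda$ of
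\begin{equation}\label{e:Lambda}
(1-\vartheta)\Lambda=\vartheta\,\EE\big[(\bar r-p\delta\,\G-\Lambda)^+\big].
\end{equation}
The value is attained by a policy whose ceiling grows linearly in time. It strictly exceeds the reward $\gamma\vartheta$ of doing nothing, whereas no stationary Markov policy earns more than $\gamma\vartheta$. Within this class the best constant in \eqref{e:intro-general} is $1/e$.

Earlier work on long-term average harvesting includes \citet{HNUW}, \citet{AH} and \citet{LLZ}. The most general result known to us is that of \citet{Saarinen}, for the singular problem with $\gamma=0$ and an upper limit in the criterion. Without shape conditions on the drift, he proves that the value is both the supremum of the yields of fixed barriers and the vanishing-discount limit. He also shows that a time-dependent barrier can be optimal when this supremum is not attained. His Assumption~4.1 retains the finite speed measure. Section~\ref{sect-example} shows that both of his identities can fail without it.

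Some of these phenomena are known in other settings. \citet{Ross} constructed a countable decision process with no nearly optimal stationary policy. \citet{LS} and \citet{OV} gave deterministic problems whose discounted and finite-horizon values have different limits. Here such gaps are computed exactly for a standard one-dimensional harvesting problem. The limit theory for the uncontrolled process is classical, and is due to \citet{Lamperti58}, \citet{Stone}, \citet{BPY} and \citet{Watanabe}. Passing to logarithmic time to turn self-similarity into stationarity is the device of \citet{Lamperti62}.

Section~\ref{sect-form} states the hypotheses. Section~\ref{sect-policies} introduces calendar and quantile policies and shows that the fixed cost is immaterial. Section~\ref{sect-general} establishes \eqref{e:intro-general}. The explicit solution and the failure of stationary policies occupy Section~\ref{sect-arcsine}. Section~\ref{sect-example} compares four criteria in one example, and Section~\ref{sect-concl} concludes. Proofs of auxiliary facts are collected in Appendix~\ref{appendix}.

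We write $\langle f,\nu\rangle$ for $\int f\,d\nu$, $I_B$ for the indicator of $B$, and $\Rightarrow$ for weak convergence. The letter $C$ denotes a positive constant whose value may change from line to line.

\section{Formulation}\label{sect-form}

\noindent{\bf\em Dynamics.} The Brownian motion $W$ is given relative to a filtration $\{\F_t\}$ satisfying the usual conditions. Define
\[
s(x):=\exp\left\{-\int_{x_0}^x\frac{2\mu(v)}{\sigma^2(v)}\,dv\right\},\qquad
S(x):=\int_{x_0}^xs(v)\,dv,\qquad M(dx):=\frac{2\,dx}{\sigma^2(x)s(x)}.
\]
The generator of $X_0$ is $A=\frac12\sigma^2\frac{d^2}{dx^2}+\mu\frac d{dx}=\frac d{dM}\frac d{dS}$, and differentiation shows that
\begin{equation}\label{e:1/s}
\frac1{s(x)}=1+\int_{x_0}^x\mu\,dM.
\end{equation}

\begin{cnd}\label{diff-cnd}
\begin{itemize}
\item[(a)] The functions $\mu$ and $\sigma$ are locally Lipschitz on $\I$, and $0<\sigma(x)\le C(1+x)$.
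\item[(b)] $S(0+)=-\infty$ and $M(0,x_0]=\infty$.
\item[(c)] The limits $\mu(0+)$ and $\delta:=\mu(\infty)$ exist and are finite, and $\delta>0$.
\end{itemize}
\end{cnd}

Under this condition \eqref{e:X0} has a unique strong solution. It stays in $\I$ and satisfies $\EE[\sup_{t\le T}X_0(t)^2]<\infty$. Its transition function $P_t$ has a symmetric density with respect to $M$; see Section~4.11 of \citet{IM}.

\begin{rem}\label{rem-compare}
Part (b) reverses the finiteness requirement (2.2) of \citet{HSZ}. Their requirement (2.4), that $s(x)M(0,x]\to\infty$, then becomes vacuous. This matters because, in their setting, (2.4) forces $\delta=0$ whenever $M[x_0,\infty)=\infty$. Remark~\ref{rem-delta} explains why only $\delta>0$ is of interest here.
\end{rem}

\begin{defn}[Admissibility]
A singular control $Z$ is \emph{admissible} if it is adapted, nondecreasing and right-continuous, $Z(0-)=0$, and \eqref{e:X} has an $\I$-valued solution. An impulse policy $R$ is \emph{admissible} if the stopping times $\tau_k\le\infty$ increase to infinity, $Y_k>0$ is $\F_{\tau_k}$-measurable on $\{\tau_k<\infty\}$, and $Z^R$ is admissible.
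\end{defn}

All controls below are admissible. No transversality condition is imposed.

\medskip\noindent{\bf\em Rewards.} Up to an additive constant and a change of $\gamma$, the subsidy is that of \citet{HSZ}, except that we also allow $\gamma=0$.

\begin{cnd}\label{c-cnd}
The function $c$ is continuous and nondecreasing, with $c(0+)=0$ and $c(\infty)=1$.
\end{cnd}

To record the levels from which the harvest is taken, let $Z^c$ be the continuous part of $Z$ and define the random measure
\[
H_T(B):=\int_0^TI_B(X(t))\,dZ^c(t)+\sum_{0\le t\le T}\int_{X(t)}^{X(t-)}I_B(x)\,dx.
\]
Its total mass is $Z(T)$. The following standard facts are verified in Appendix~\ref{appendix}.

\begin{prop}\label{prop-basic}
Under Condition~\ref{diff-cnd}, $\mu(0+)=0$, and every control $Z$ has the following properties.
\begin{itemize}
\item[(i)] Suppose $X'$ follows the uncontrolled dynamics, with the same $W$, from a stopping time $\tau$ onward. If $X'(\tau)\ge X(\tau)$, then $X'\ge X$ after $\tau$. In particular, $X\le X_0$.
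\item[(ii)] $\EE[X(T)]+\EE[Z(T)]=x_0+\EE\int_0^T\mu(X(t))\,dt$.
\item[(iii)] If $f\ge0$ is nondecreasing, $f'$ is locally Lipschitz and $Af$ is bounded, then
\begin{equation}\label{e:Ito}
0\le\EE\langle f',H_T\rangle\le f(x_0)+\EE\int_0^TAf(X(t))\,dt.
\end{equation}
\end{itemize}
\end{prop}

\section{Calendar and Quantile Policies}\label{sect-policies}

No control can hold the state in a compact subset of $\I$ for a positive expected fraction of time. As a result, the reward can be expressed through $\EE[X(T)]$ and
\[
\Theta^Z(T):=\int_0^T\PP(X^Z(t)>x_0)\,dt\le\Theta(T).
\]

\begin{lem}\label{lem-reduce}
Assume Conditions~\ref{diff-cnd} and~\ref{c-cnd}. If $B=[l,u)$ with $0<l<u\le\infty$ and $M(B)<\infty$, then
\begin{equation}\label{e:null}
\sup_Z\EE\int_0^TI_B(X(t))\,dt=o(T).
\end{equation}
Moreover, uniformly in $Z$ as $T\to\infty$,
\begin{align}
\EE[Z(T)]&=\delta\,\Theta^Z(T)-\EE[X(T)]+o(T),\label{e:Z}\\
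\wdh J_T(Z)&=\gamma\,\Theta^Z(T)+p\,\EE[Z(T)]+o(T)=\bar r\,\Theta^Z(T)-p\,\EE[X(T)]+o(T).\label{e:J}
\end{align}
\end{lem}

\begin{proof}
Fix $\e>0$. Since $M(0,l)=\infty$, there is $l'\in(0,l)$ with $\e M[l',l)=M(B)$. Put $\psi=\e I_{[l',l)}-I_B$ and $f(x)=\int_0^x\int_0^v\psi\,dM\,dS(v)$. The inner integral is nonnegative and $Af=\psi$ almost everywhere. Hence \eqref{e:Ito} bounds the left side of \eqref{e:null} by $f(x_0)+\e T$, which proves \eqref{e:null}.

The functions $\mu-\delta I_{(x_0,\infty)}$ and $c-I_{(x_0,\infty)}$ are bounded and vanish at both boundaries. By \eqref{e:null}, their expected integrals along $X$ are $o(T)$ uniformly in $Z$. Proposition~\ref{prop-basic}(ii) now gives \eqref{e:Z} and \eqref{e:J}.
\end{proof}

\begin{rem}\label{rem-delta}
The sign of $\delta$ has not been used so far. If $\delta\le0$, then \eqref{e:Z} gives $\EE[Z(T)]=o(T)$ for every control, and doing nothing is optimal.
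\end{rem}

\begin{cor}\label{cor-simple}
Assume Conditions~\ref{diff-cnd} and~\ref{c-cnd}. Doing nothing earns $\gamma\ut$. Every $(w,y)$-policy and every reflection policy has reward and supply rate zero. Finally, $V_T=\bar r\,\Theta(T)+o(T)$.
\end{cor}

\begin{proof}
The first claim follows from \eqref{e:J}. If $X$ is bounded above by a constant, then $\Theta^Z(T)=o(T)$ by \eqref{e:null}, so $\EE[Z(T)]$ and $\wdh J_T(Z)$ are $o(T)$. A $(w,y)$-policy intervenes at most $Z(T)/(y-w)$ times by time $T$, so its expected fixed costs are also $o(T)$. The upper bound on $V_T$ follows from \eqref{e:J}. It is matched by waiting until $T$ and then cutting the state to $X(T-)\wedge x_0$.
\end{proof}

Useful policies must therefore let the stock grow without bound. We build them by prescribing the distribution of the state at the dates $t_k:=k^2$. An impulse policy that acts only at these dates is called a \emph{calendar policy}. Its fixed costs up to time $T$ are $O(\sqrt T)$. Since $\wdh J_T$ is nondecreasing in $T$ and $t_{k+1}/t_k\to1$, such a policy satisfies
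\begin{equation}\label{e:calendar}
J(R)=\liminf_{k\to\infty}t_k^{-1}\wdh J_{t_k}(Z^R).
\end{equation}

\begin{lem}\label{lem-transport}
Assume Condition~\ref{diff-cnd}. Let $\nu_0$ be the unit mass at $x_0$. Let $\nu_1,\nu_2,\ldots$ be distributions on $\I$ such that each $\nu_{k+1}$ is stochastically dominated by $\nu_kP_{t_{k+1}-t_k}$. Then there is a calendar policy under which $X(t)$ has law $\nu_kP_{t-t_k}$ for $t_k\le t<t_{k+1}$.
\end{lem}

\begin{proof}
Suppose $X(t_k)$ has law $\nu_k$. Then $X(t_{k+1}-)$ has law $\nu_kP_{t_{k+1}-t_k}$, whose distribution function $F$ is continuous. Let $F_{k+1}\ge F$ be the distribution function of $\nu_{k+1}$, and set
\[
X(t_{k+1}):=\inf\{x:F_{k+1}(x)\ge F(X(t_{k+1}-))\}.
\]
This variable has law $\nu_{k+1}$ and does not exceed $X(t_{k+1}-)$. An intervention is recorded whenever the inequality is strict.
\end{proof}

\begin{prop}\label{prop-K}
Assume Conditions~\ref{diff-cnd} and~\ref{c-cnd}. For every singular control $Z$ there is a calendar policy $R$ with $J(R)\ge\wdh J(Z)$. Consequently $V=\wdh V$ for every $K>0$.
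\end{prop}

\begin{proof}
For $k\ge1$ let $\nu_k$ be the law of $X^Z(t_k)$. By Proposition~\ref{prop-basic}(i), $\nu_kP_{t-t_k}$ stochastically dominates the law of $X^Z(t)$ for all $k\ge0$ and $t\ge t_k$. Thus Lemma~\ref{lem-transport} applies. The resulting policy $R$ has $\Theta^{Z^R}\ge\Theta^Z$, and the two states have the same mean at each $t_k$ with $k\ge1$. Now use \eqref{e:J} and \eqref{e:calendar}. The inequality $V\le\wdh V$ is immediate.
\end{proof}

\begin{defn}[$q$-Quantile Policies]
For $q\in(0,1)$ and $t>0$, let $y_q(t)$ be the $q$-quantile of $X_0(t)$. The \emph{$q$-quantile policy} $R_q$ is the policy of Lemma~\ref{lem-transport} in which $\nu_k$, $k\ge1$, is the law of $X_0(t_k)$ conditioned on $\{X_0(t_k)\le y_q(t_k)\}$.
\end{defn}

To see that the lemma applies, note that $\nu_k\le q^{-1}\PP(X_0(t_k)\in\cdot)$ as measures. This inequality is preserved by the transition function, so
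\begin{equation}\label{e:dominated}
\nu_kP_{t-t_k}\le q^{-1}\PP(X_0(t)\in\cdot),\qquad t\ge t_k.
\end{equation}
The distribution function of $\nu_kP_{t_{k+1}-t_k}$ is therefore at most $1\wedge q^{-1}\PP(X_0(t_{k+1})\le x)$. The latter is exactly the distribution function of $\nu_{k+1}$.

\section{Sustainable Supply in the General Model}\label{sect-general}

A cut makes it more likely that the state falls toward $0$, where it remains for a long time. We show that cuts made at levels proportional to the elapsed time do limited damage. The first lemma is proved in Appendix~\ref{appendix}.

\begin{lem}\label{lem-theta}
Under Condition~\ref{diff-cnd}, $t\theta(t)\le2\Theta(t)$ and $t(1-\theta(t))\le2(t-\Theta(t))$ for $t>0$.
\end{lem}

To measure the damage, define
\begin{gather*}
u(t,x):=\EE_x\int_0^tI_{\{X_0(v)>x_0\}}\,dv,\qquad \zeta(y):=\int_{x_0}^yM[x_0,v]\,dS(v),\\
\e(t):=\sup_{0<h\le t}\frac1h\int_{t-h}^t(1-\theta(v))\,dv\le1.
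\end{gather*}

\begin{lem}\label{lem-damage}
Under Condition~\ref{diff-cnd}, for $t>0$, $y>x_0$ and $x>x'>x_0$,
\[
u(t,x)-u(t,x')\le\e(t)\,\frac{t+\zeta(y)}{S(y)}\,\big(S(x)-S(x')\big).
\]
\end{lem}

\begin{proof}
Let $\tau$ be the exit time of $X_0$ from a bounded open subinterval of $(x_0,\infty)$. The indicator in the definition of $u$ equals $1$ before $\tau$. Its integral over $[\tau,\tau+t]$ is therefore at most its integral over $[0,t]$. Hence $\EE_x[u(t,X_0(\tau))]\le u(t,x)$, which says that $u(t,\cdot)$ is a concave function of $S$ on $[x_0,\infty)$. It thus suffices to bound $(u(t,v)-u(t,x_0))/S(v)$ for $v\in(x_0,x'\wedge y)$.

Let $\tau(x_0)$ and $\tau(y)$ denote the hitting times of $x_0$ and $y$. The strong Markov property gives
\[
u(t,v)-u(t,x_0)=\EE_v\int_{(t-\tau(x_0))^+}^t(1-\theta(h))\,dh\le\e(t)\,\EE_v[\tau(x_0)\wedge t].
\]
We have $\PP_v(\tau(y)<\tau(x_0))=S(v)/S(y)$. Since $A\zeta=1$, $\zeta(x_0)=0$ and $\zeta(v)\ge0$, we also have $\EE_v[\tau(x_0)\wedge\tau(y)]\le\zeta(y)S(v)/S(y)$. Therefore $\EE_v[\tau(x_0)\wedge t]\le(t+\zeta(y))S(v)/S(y)$.
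\end{proof}

\begin{prop}\label{prop-general}
Assume Conditions~\ref{diff-cnd} and~\ref{c-cnd}. Then
\[
\frac{\delta\,\ut}{12}\le\sup_Z\mathfrak z(Z)\le\delta\,\ut,\qquad
\frac{(7\gamma+p\delta)\,\ut}{12}\le V\le\bar r\,\ut.
\]
If $\ut=1$, both upper bounds are equalities.
\end{prop}

\begin{proof}
The upper bounds follow from \eqref{e:Z} and \eqref{e:J}. For the lower bounds, Proposition~\ref{prop-K} lets us ignore $K$. We may assume that $\ut>0$ and, after changing the unit of stock, that $\delta=1$. By \eqref{e:null}, $M[x_0,\infty)=\infty$. Then \eqref{e:1/s} gives $1/s(x)\sim M[x_0,x]\to\infty$. Hence $s$ is eventually decreasing, $S(x)=o(x)$ and $\zeta(x)\sim x$ as $x\to\infty$.

Fix $\eta\in(0,1/2)$ and $\lambda>0$. Choose $n_0$ so that $\eta(n_0-1)>x_0$ and $s$ decreases beyond $\eta(n_0-1)$. Let $Z$ act only at the integers $n\ge n_0$, according to
\[
X(n):=X(n-)\wedge b_n,\qquad b_n:=\min\{b\ge\eta n:\EE[(X(n-)-b)^+]\le\lambda\}.
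\]
The expected harvest at time $n$ is then
\begin{equation}\label{e:cut}
\EE[\Delta Z(n)]=\lambda\wedge\EE[(X(n-)-\eta n)^+].
\end{equation}

We first estimate the damage. Let $D(T)$ be the supremum of
\[
\frac{u(t,x)-u(t,x')}{S(x)-S(x')}\qquad\text{over } 0\le t\le T,\ x>x'>x_0.
\]
Adding the cuts one at a time and using the Markov property, we obtain
\begin{align*}
\Theta(T)-\Theta^Z(T)&=\sum_{n_0\le n\le T}\EE\big[u(T-n,X(n-))-u(T-n,X(n))\big]\\
&\le D(T)\,\lambda\sum_{n_0\le n\le T}s(\eta n)\le\frac\lambda\eta\,D(T)\,S(\eta T).
\end{align*}
Lemma~\ref{lem-damage} with $y=\eta T$ gives $D(T)S(\eta T)\le T+\zeta(\eta T)$. Thus
\begin{equation}\label{e:damage}
\Theta(T)-\Theta^Z(T)\le\lambda(1+1/\eta)\,T+o(T).
\end{equation}

Next we check that enough stock is available. Combine the elementary inequality $(x-\eta n)^+\ge x-x_0-\eta nI_{\{x>x_0\}}$ with $X(n)\le X(n-)\le X_0(n)$, \eqref{e:Z} and Lemma~\ref{lem-theta}. This yields
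\begin{equation}\label{e:available}
\EE[(X(n-)-\eta n)^+]\ge\Theta^Z(n)-\lambda n-2\eta\,\Theta(n)+o(n).
\end{equation}
Take $\eta=1/4$ and $\lambda<\ut/12$. By \eqref{e:damage}, the right side is at least $(\ut/2-6\lambda+o(1))n$, which tends to infinity. Hence \eqref{e:cut} equals $\lambda$ for all large $n$. It follows that $\mathfrak z(Z)=\lambda$ and, by \eqref{e:J}, that $\wdh J(Z)\ge\gamma(\ut-5\lambda)+p\lambda$. Letting $\lambda\uparrow\ut/12$ proves the lower bounds.

Finally, suppose $\ut=1$. Lemma~\ref{lem-theta} gives $\theta(t)\to1$, and so $\e(t)\to0$. Fix $t'>0$ and apply Lemma~\ref{lem-damage} with $y=\eta T$ when $t\ge t'$, and with $y=2x_0$ when $t<t'$. Since $S(\eta T)=o(T)$,
\[
\limsup_{T\to\infty}T^{-1}D(T)S(\eta T)\le(1+\eta)\sup_{t\ge t'}\e(t).
\]
Letting $t'\to\infty$ shows that $\Theta^Z(T)\sim T$. By \eqref{e:available}, every $\lambda<1-2\eta$ is now sustained, with reward $\gamma+p\lambda$. Since $\eta$ can be arbitrarily small, the upper bounds are equalities.
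\end{proof}

\begin{rem}
If $\ut>0$ and $p\delta>5\gamma$, the value strictly exceeds the rewards of doing nothing and of all fixed-threshold policies. The same holds for all $p$ and $\gamma$ if the right boundary is attracting, because then $X_0(t)\to\infty$ and $\ut=1$.
\end{rem}

\section{Explicit Solution under an Arcsine Law}\label{sect-arcsine}

We now treat models in which neither boundary dominates the other.

\begin{cnd}\label{arc-cnd}
$S(\infty)=\infty$, and there are $\alpha\in(0,1)$ and $\chi\in(0,\infty)$ with the following properties. The function
\[
\mm(z):=\int_{x_0}^{S^{-1}(z)}dM,\qquad z\in\RR,
\]
which is negative for $z<0$, is regularly varying at $+\infty$ with index $1/\alpha-1$. Moreover, $|\mm(-z)|/\mm(z)\to\chi$ as $z\to\infty$.
\end{cnd}

Put $\kappa:=1-\alpha$ and $\vartheta:=1/(1+\chi^\alpha)$. By \citet{Watanabe}, Condition~\ref{arc-cnd} characterizes the convergence in distribution of $T^{-1}\int_0^TI_{\{X_0(t)>x_0\}}dt$ to the generalized arcsine law with index $\alpha$ and mean $\vartheta$. This explains the terminology; the equivalence is not used in the proofs.

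Define $\Xi(z):=(z^+)^{1/\alpha}+\chi(z^-)^{1/\alpha}$ and
\begin{gather*}
\ell_T:=S(x_0+\delta T),\qquad \mm_T(z):=\frac{\ell_T\,\mm(\ell_Tz)}T,\qquad \mm_\infty:=\Xi',\\
\pi(dz):=C_\pi e^{-\kappa\Xi(z)}\,d\mm_\infty(z),
\end{gather*}
where $C_\pi$ makes $\pi$ a probability measure. Let $\Pi$ be its distribution function. Under the substitution $v=\Xi(z)$, the measure $d\mm_\infty$ becomes $\alpha^{-1}\kappa v^{\kappa-1}dv$ on the positive half-line, and $\chi^\alpha$ times this on the negative one. Thus $\pi(0,\infty)=\vartheta$, and under $\pi$ the variable $\Xi(z)$ is independent of the sign of $z$ and distributed as $\G$.

The rescaled states are
\[
U(t):=S(X(t))/\ell_t,\qquad U_0(t):=S(X_0(t))/\ell_t.
\]
The next lemma gathers the classical facts that we need; see Appendix~\ref{appendix}.

\begin{lem}\label{lem-scaling}
Assume Conditions~\ref{diff-cnd} and~\ref{arc-cnd}.
\begin{itemize}
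\item[(i)] The functions $T\mapsto\ell_T$ and $x\mapsto M[x_0,x]$ are regularly varying with indices $\alpha$ and $\kappa$. Also $1/s(x)\sim\delta M[x_0,x]$ and $\alpha\ell_T\mm(\ell_T)\sim T$.
\item[(ii)] As $T\to\infty$, $\mm_T\to\mm_\infty$ locally uniformly, and $S^{-1}(\ell_Tz)/T\to\delta(z^+)^{1/\alpha}$ uniformly for $z$ bounded above.
\item[(iii)] $U_0(t)\Rightarrow\pi$. In particular, $\theta(t)\to\vartheta$.
\end{itemize}
\end{lem}

\subsection{The Value and an Optimal Policy}

For $z\in(-\infty,\infty]$ let $\pi_z$ be $\pi$ conditioned on $(-\infty,z)$, and let $\pi_{-\infty}$ be the unit mass at $-\infty$. Set
\[
\wdt r(z):=\big(\bar r-p\delta(z^+)^{1/\alpha}\big)I_{\{z>0\}},\qquad \wdt h(z):=\langle\wdt r,\pi_z\rangle.
\]
This has the same form as the reflection payoff $h$ of \citet{HSZ}. The negative term in $\wdt r$ is the limit of $-pX(t)/t$. It accounts for growth that is left standing and has not been sold.

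By monotonicity, \eqref{e:Lambda} has a unique root $\Lambda$, which lies in $(0,\bar r)$. Define
\[
z^*:=\left(\frac{\bar r-\Lambda}{p\delta}\right)^\alpha,\qquad q^*:=\Pi(z^*).
\]
The function $z\mapsto\int_{-\infty}^z(\wdt r-\Lambda)\,d\pi$ strictly decreases on $(-\infty,0)$, strictly increases on $(0,z^*)$ and strictly decreases afterwards. Equation \eqref{e:Lambda} says that it vanishes at $z^*$. Therefore
\begin{equation}\label{e:hmax}
\wdt h(z)<\wdt h(z^*)=\Lambda\qquad\text{for all }z\in[-\infty,\infty]\setminus\{z^*\}.
\end{equation}

The key lemma restricts the distributions that any control can produce. They are averaged in logarithmic time:
\[
\bar\nu_T:=\frac1{\log T}\int_1^T\PP(U(t)\in\cdot)\,\frac{dt}t.
\]

\begin{lem}\label{lem-mixture}
Assume Conditions~\ref{diff-cnd} and~\ref{arc-cnd}. For every control $Z$, the measures $\bar\nu_T$ are tight on $[-\infty,\infty)$ as $T\to\infty$. Each limit point has the form $\nu=\int\pi_z\,Q(dz)$ for a probability measure $Q$ on $[-\infty,\infty]$.
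\end{lem}

\begin{proof}
Tightness follows from $U\le U_0$ and Lemma~\ref{lem-scaling}(iii). Fix a nonnegative $g\in C_c^1(\RR)$ and $N>1$. For $T\le\infty$ define
\[
f_T(t,z):=\int_{-\infty}^zt^{-\alpha}g\big(t^{-\kappa}\mm_T(v)\big)\,dv,\qquad (t,z)\in[1,N]\times\RR.
\]
This function is nonnegative and nondecreasing in $z$, and
\[
\frac d{d\mm_T}\partial_zf_T(t,z)=t^{-1}g'\big(t^{-\kappa}\mm_T(z)\big).
\]
For all large $T$ the integrands vanish outside one compact set. Hence $f_T$, $\partial_tf_T$ and the last expression converge uniformly as $T\to\infty$. Since $t^{-\kappa}\mm_\infty(z)=\mm_\infty(t^{-\alpha}z)$, we have $f_\infty(t,z)=f_\infty(1,t^{-\alpha}z)$. It follows that, uniformly on $[1,N]\times\RR$,
\[
\Big(\partial_t+\frac d{d\mm_T}\partial_z\Big)f_T(t,z)\longrightarrow t^{-1}\psi(t^{-\alpha}z),\qquad
\psi(z):=g'(\mm_\infty(z))-\alpha z\,g(\mm_\infty(z)).
\]
Note that $\psi\in C_c(\RR)$ and that $C_g:=\sup f_\infty$ does not depend on $N$.

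For finite $T$, the function $f_T$ is of class $C^{1,2}$. Apply It\^o's formula to $f_T(t,S(X(Tt))/\ell_T)$ on $[1,N]$. The control contributes nonpositive terms. The local martingale term is thus bounded below, and so has nonpositive mean. Consequently
\[
\liminf_{T\to\infty}\int_1^N\EE\left[\psi\left(\frac{\ell_{Tt}}{t^\alpha\ell_T}\,U(Tt)\right)\right]\frac{dt}t\ge-C_g.
\]
The ratio $\ell_{Tt}/(t^\alpha\ell_T)$ tends to $1$ uniformly on $[1,N]$, so
\[
\liminf_{T\to\infty}\int_T^{NT}\EE[\psi(U(t))]\,\frac{dt}t\ge-C_g.
\]
Summing over $T=N^j$ gives $\langle\psi,\nu\rangle\ge-C_g/\log N$ for each limit point $\nu$. Since $N$ is arbitrary, $\langle\psi,\nu\rangle\ge0$.

Now let $\omega\in C_c^1(0,1)$ be nonnegative, and choose $g$ by $g(\mm_\infty(z))=e^{\kappa\Xi(z)}\omega(\Pi(z))$. As functions of $v=\mm_\infty(z)$, both $\Xi$ and $\Pi$ are continuously differentiable, with derivatives $\alpha z/\kappa$ and $C_\pi e^{-\kappa\Xi(z)}$. Thus $g\in C_c^1(\RR)$ and $\psi=C_\pi\,\omega'\circ\Pi$.

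We conclude that the image of $\nu|_\RR$ under $\Pi$ has a nonpositive distributional derivative on $(0,1)$. This image therefore has a nonincreasing density, and so is a mixture of uniform distributions on intervals $(0,q)$ with $0<q\le1$. These are the images of the laws $\pi_z$ with $z>-\infty$. The remaining mass of $\nu$ is a multiple of $\pi_{-\infty}$.
\end{proof}

\begin{prop}\label{prop-main}
Assume Conditions~\ref{diff-cnd}, \ref{c-cnd} and~\ref{arc-cnd}. Then $V=\wdh V=\Lambda$ for every $K>0$. The quantile policy $R_{q^*}$ is optimal for both problems, and
\[
y_{q^*}(t)\sim\frac{\bar r-\Lambda}p\,t.
\]
Moreover, every optimal policy for either problem satisfies $\bar\nu_T\Rightarrow\pi_{z^*}$.
\end{prop}

\begin{proof}
Let $Z$ be any control, and let $\nu=\int\pi_z\,Q(dz)$ be a limit point of $\bar\nu_T$. A lower limit does not exceed the lower limit of logarithmic averages, so
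\[
\wdh J(Z)\le\liminf_{T\to\infty}\frac1{\log T}\int_1^T\wdh J_t(Z)\,\frac{dt}{t^2}.
\]
We substitute \eqref{e:J} on the right. Integration by parts gives
\[
\int_1^T\Theta^Z(t)\,\frac{dt}{t^2}=\int_1^T\PP(U(t)>0)\,\frac{dt}t+O(1).
\]
For each $L>0$, Lemma~\ref{lem-scaling}(ii) gives $\EE[X(t)]/t\ge\delta\,\EE[(U(t)^+\wedge L)^{1/\alpha}]+o(1)$. The function $\wdt r(\cdot\wedge L)$ is bounded and continuous except at $0$, and $\nu\{0\}=0$. Hence $\wdh J(Z)\le\langle\wdt r(\cdot\wedge L),\nu\rangle$. Letting $L\to\infty$, monotone convergence and \eqref{e:hmax} yield
\[
\wdh J(Z)\le\langle\wdt r,\nu\rangle=\int\wdt h\,dQ\le\Lambda.
\]
If $\wdh J(Z)=\Lambda$, then \eqref{e:hmax} forces $Q\{z^*\}=1$ for every limit point, and so $\bar\nu_T\Rightarrow\pi_{z^*}$.

It remains to evaluate $R_{q^*}$. By \eqref{e:dominated}, its state satisfies
\[
\liminf_{t\to\infty}\PP(X(t)>x_0)\ge1-\frac{1-\vartheta}{q^*}=\pi_{z^*}(0,\infty).
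\]
Since $\Pi$ is continuous and strictly increasing, Lemma~\ref{lem-scaling}(iii) gives $S(y_{q^*}(t))/\ell_t\to z^*$. Part (ii) of that lemma then gives the stated growth of $y_{q^*}$. Furthermore, the variables $U(t_k)$ are uniformly bounded above and $U(t_k)\Rightarrow\pi_{z^*}$. Therefore
\[
\EE[X(t_k)]/t_k\longrightarrow\delta\int(z^+)^{1/\alpha}\,\pi_{z^*}(dz).
\]
Equations \eqref{e:J} and \eqref{e:calendar} now show that $J(R_{q^*})\ge\wdt h(z^*)=\Lambda$.
\end{proof}

Recall that $V_T/T\to\bar r\vartheta$. The ratio $\Lambda/(\bar r\vartheta)$ thus measures what is lost by having to perform well at all large horizons at once.

\begin{cor}\label{cor-e}
Under Conditions~\ref{diff-cnd}, \ref{c-cnd} and~\ref{arc-cnd},
\[
\max\{\gamma\vartheta,\ e^{-1}\bar r\vartheta\}<V<\bar r\vartheta.
\]
No constant larger than $e^{-1}$ is valid for all such models.
\end{cor}

\begin{proof}
Since $\wdt h(\infty)=\gamma\vartheta$, \eqref{e:hmax} gives $\Lambda>\gamma\vartheta$. Also $\Lambda<\bar r\,\pi_{z^*}(0,\infty)<\bar r\vartheta$.

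Normalize $\bar r=1$, so that $p\delta\le1$. The variable $\G$ is distributed as $\mathcal E\mathcal B/\kappa$. Here $\mathcal E$ is standard exponential, and $\mathcal B$ is an independent beta$(\kappa,\alpha)$ variable, which has mean $\kappa$. Jensen's inequality, applied conditionally on $\mathcal E$, gives
\[
(1-\vartheta)\Lambda\ge\vartheta\,\EE[(1-\Lambda-\mathcal E)^+]=\vartheta(e^{\Lambda-1}-\Lambda).
\]
Thus $\Lambda\ge\vartheta e^{\Lambda-1}>\vartheta/e$.

Conversely, \eqref{e:Lambda} gives $\Lambda/\vartheta\le\EE[(1-(1-\gamma)\G)^+]/(1-\vartheta)$. This bound tends to $\EE[(1-\mathcal E)^+]=1/e$ as $\alpha$, $\vartheta$ and $\gamma$ tend to $0$. Appendix~\ref{app-models} constructs a model for every $(\alpha,\vartheta)\in(0,1)^2$.
\end{proof}

\subsection{Failure of Stationary Policies}

Corollary~\ref{cor-simple} leaves open the possibility that a more elaborate time-homogeneous rule has a positive supply rate. We now exclude this for models satisfying Condition~\ref{arc-cnd}. Given $x_1\in(0,x_0)$, put $\varsigma_0':=0$ and
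\[
\varsigma_k:=\inf\{t\ge\varsigma_{k-1}':X(t)\ge x_0\},\qquad
\varsigma_k':=\inf\{t\ge\varsigma_k:X(t)\le x_1\},\qquad k\ge1.
\]
The state has no upward jumps, so $X(\varsigma_k-)=X(\varsigma_k)=x_0$ whenever $\varsigma_k<\infty$. The $k$th \emph{cycle} is the path $(X(\varsigma_k+t),Z(\varsigma_k+t)-Z(\varsigma_k))$ for $0\le t\le\varsigma_k'-\varsigma_k$.

\begin{defn}[Regenerative Controls]
A control is \emph{regenerative} if, for some $x_1$, the conditional law of the $k$th cycle given $\F_{\varsigma_k}$ on $\{\varsigma_k<\infty\}$ is nonrandom and does not depend on $k$.
\end{defn}

This class contains every stationary Markov policy. By this we mean a control for which, at each stopping time, the conditional law of the future states and harvests is a fixed function of the current state. Examples are feedback harvesting rates and impulses made at a state-dependent random rate. A regenerative control may even use a clock, provided that the clock is restarted with each cycle.

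\begin{prop}\label{prop-regen}
Assume Conditions~\ref{diff-cnd}, \ref{c-cnd} and~\ref{arc-cnd}. Every regenerative control satisfies $\EE[Z(T)]=o(T)$, and hence $\wdh J(Z)\le\gamma\vartheta<V$.
\end{prop}

\begin{proof}
Fix $N>1$, and $L>x_0$ so large that $s$ decreases on $[L,\infty)$. We split the harvest according to its level.

\smallskip\noindent{\bf i.} \emph{Levels in $(0,L]$.} Choose a smooth nondecreasing $f$ with $f(x)=x$ on $(0,L]$ and $f$ constant near infinity. Then $Af$ is bounded and vanishes at both boundaries. By \eqref{e:Ito} and \eqref{e:null}, $\EE H_T(0,L]=o(T)$.

\smallskip\noindent{\bf ii.} \emph{Levels above $NT$.} Let $y=4^{-1/\kappa}NT$ and $f(x)=2\delta\int_y^{x\vee y}M[y,v]\,dS(v)$, so that $Af=2\delta I_{(y,\infty)}$. By Lemma~\ref{lem-scaling}(i), $M[x_0,y]/M[x_0,NT]\to1/4$ and $\delta s(x)M[x_0,x]\to1$. Hence $f'\ge1$ on $(NT,\infty)$ when $T$ is large. Since $\EE[X(t)]\le x_0+t\sup\mu$, \eqref{e:Ito} and Markov's inequality give
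\[
\EE H_T(NT,\infty)\le2\delta\int_0^T\PP(X(t)>y)\,dt\le CT/N
\]
for large $T$, with $C$ independent of $N$.

\smallskip\noindent{\bf iii.} \emph{Levels in $(L,NT]$.} All harvest from these levels occurs within cycles. Let $\mathcal H$ be the expected harvest measure of one cycle. Choose a nondecreasing $C^2$ function $f\ge0$ that differs from $S$ by a constant on $[x_1,\infty)$. Since $Af=0$ there, It\^o's formula over a cycle gives $\int_{(x_0,\infty)}s\,d\mathcal H\le f(x_0)$, as in \eqref{e:Ito}. Thus $\e_L:=\int_{(L,\infty)}s\,d\mathcal H\to0$ as $L\to\infty$. With $n(T):=\#\{k:\varsigma_k\le T\}$, regeneration and Lemma~\ref{lem-scaling}(i) give
\begin{equation}\label{e:middle}
\EE H_T(L,NT]\le\frac{\e_L\,\EE[n(T)]}{s(NT)}\le C_N\,\e_L\,\frac T{\ell_T}\,\EE[n(T)]
\end{equation}
for large $T$, where $C_N$ does not depend on $L$.

To count the cycles, let $\psi(z)=\EE_{S^{-1}(z)}[e^{-\tau(x_0)/T}]$ for $z\le0$, and let $z_1=S(x_1)$. The function $\psi$ is increasing and convex, with $\psi(0)=1$ and $d\psi'=T^{-1}\psi\,d\mm$. Take $T$ so large that $\ell_T>|z_1|$. If $\psi(-\ell_T)\le1/2$, convexity gives $1-\psi(z_1)\ge|z_1|/(2\ell_T)$. Otherwise,
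\[
1-\psi(z_1)\ge|z_1|\,\psi'(z_1)\ge\frac{|z_1|}{2T}\big(\mm(z_1)-\mm(-\ell_T)\big)\sim\frac{\chi|z_1|}{2\alpha\ell_T}.
\]
By Proposition~\ref{prop-basic}(i), the passage from $\varsigma_k'$ to $\varsigma_{k+1}$ takes at least as long as an uncontrolled passage from $x_1$ to $x_0$. Hence $\EE[e^{-\varsigma_k/T}]\le\psi(z_1)^{k-1}$, and so $\EE[n(T)]\le e/(1-\psi(z_1))\le C\ell_T$.

\smallskip
Using this in \eqref{e:middle} and adding the three parts, we find that
\[
\limsup_{T\to\infty}T^{-1}\EE[Z(T)]\le C/N+CC_N\e_L.
\]
Let $L\to\infty$ and then $N\to\infty$. The bound on $\wdh J(Z)$ follows from \eqref{e:J} and Corollary~\ref{cor-e}.
\end{proof}

\section{An Example with Four Values}\label{sect-example}

Let $\varphi(z):=\log^2(1+e^z)$ and $X_0(t):=\varphi(W(t))$. By It\^o's formula, \eqref{e:X0} holds with $x_0=\varphi(0)$ and
\begin{equation}\label{e:example}
\mu(x)=\big(1-e^{-\sqrt x}\big)\big(1-e^{-\sqrt x}+\sqrt x\,e^{-\sqrt x}\big),\qquad
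\sigma(x)=2\sqrt x\,\big(1-e^{-\sqrt x}\big).
\end{equation}
Near $0$ the process resembles a geometric Brownian motion with zero logarithmic growth rate. For large stocks, the drift saturates at $\delta=1$ and the variance is proportional to the stock. Both boundaries are natural. The scale function is a multiple of $\varphi^{-1}$ and $\mm$ is linear. Thus Conditions~\ref{diff-cnd} and~\ref{arc-cnd} hold with $\alpha=\vartheta=1/2$.

The model also satisfies the unimodality condition of \citet{HSZ}. Indeed, with $v=\sqrt x$,
\[
e^{2v}\,\frac{d\mu}{dv}=(3-v)e^v+2v-3.
\]
This expression starts from $0$ with positive slope, is convex on $(0,1)$ and concave afterwards, and tends to $-\infty$. It therefore changes sign exactly once, at some $v>1$. With $c(x)=x\wedge1$, the function $\gamma c+p\mu$ is strictly increasing and then strictly decreasing for all $p$ and $\gamma$.

Let $\Phi$ be the standard normal distribution function, and let $\beta=0.8399\ldots$ be the root in $(0,1)$ of
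\begin{equation}\label{e:Shepp}
(1-\beta^2)\Phi(\beta)=\beta\,\Phi'(\beta).
\end{equation}

\begin{prop}\label{prop-example}
Consider the model \eqref{e:example} with $p=1$, $\gamma=0$ and any $K>0$.
\begin{itemize}
\item[(i)] The best long-term average reward among regenerative policies is $0$.
\item[(ii)] $V=\wdh V=1-\beta^2=0.2945\ldots$, and the $\Phi(\beta)$-quantile policy is optimal.
\item[(iii)] The discounted value $D_\rho:=\sup_R\EE\sum_ke^{-\rho\tau_k}(Y_k-K)$ satisfies $\rho D_\rho\to1/e$ as $\rho\downarrow0$. So does its singular counterpart.
\item[(iv)] $V_T/T\to1/2$. The long-term average value is also $1/2$ if the lower limit in its definition is replaced by an upper limit.
\end{itemize}
\end{prop}

\begin{proof}
Part (i) follows from Proposition~\ref{prop-regen}. For (ii), note that $\G$ is distributed as $W(1)^2$. On writing $\Lambda=1-b^2$ with $b\in(0,1)$, equation \eqref{e:Lambda} becomes
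\[
1-b^2=2\int_0^b(b^2-z^2)\Phi'(z)\,dz=(b^2-1)(2\Phi(b)-1)+2b\,\Phi'(b).
\]
This is \eqref{e:Shepp}, so $b=\beta$ and $q^*=\frac12+\frac12\PP(\G\le\beta^2)=\Phi(\beta)$.

For (iii), let $\e=\sqrt{2\rho}\le1$ and
\[
f(x):=C_\e e^{\e\varphi^{-1}(x)},\qquad C_\e:=\e^{-1}\sup_z\varphi'(z)e^{-\e z}.
\]
Then $f\ge0$, $Af=\rho f$ and $f'\ge1$. It\^o's formula for $e^{-\rho t}f(X(t))$ bounds the expected discounted harvest of any control by $f(x_0)=C_\e$. Since $\varphi'(z)\le2z^++2e^{-|z|}$, we have $\rho C_\e\le1/e+\e$.

For a matching lower bound, take $w=\varphi(1/\e-1)$ and $y=\varphi(1/\e)$. The Laplace transform of Brownian passage times shows that the $(w,y)$-policy has discounted reward
\[
\frac{e^{-1}(y-w-K)}{1-e^{-\e}}\sim\frac2{e\,\e^2}=\frac1{e\rho}.
\]

The first claim in (iv), and the upper bound in the second, follow from Lemma~\ref{lem-reduce} and Corollary~\ref{cor-simple}. For the lower bound, cut the state to $X(T_j-)\wedge x_0$ at deterministic times $T_j$. Brownian motion with any initial law is positive at time $t$ with probability tending to $1/2$. The $T_j$ can therefore be chosen successively so that $\Theta^Z(T_j)/T_j\to1/2$ and $j/T_j\to0$. Now apply \eqref{e:J} at the times $T_j$.
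\end{proof}

\begin{rem}
A subsidy changes each normalized value by at most $\gamma$. The separation between the four criteria therefore persists for small $\gamma>0$.
\end{rem}

\begin{rem}
\citet{Shepp} found $\beta$ as the coefficient of the square-root stopping boundary in the problem of \citet{CR}, which is to stop a sample mean at its largest expected value. Its appearance here has an informal explanation. Pushing the Brownian coordinate down from a large level $z$ earns about $2z$ per unit, and logarithmic averaging weights income at time $t$ by $1/t$. Each marginal unit of control thus faces the payoff $2z/t$.
\end{rem}

\section{Conclusions and Remarks}\label{sect-concl}

The finite speed measure assumed by \citet{HSZ} is needed for their conclusions as well as for their method. Without it, fixed thresholds can lose the entire value, the penalty due to the fixed cost disappears, and the average, discounted and finite-horizon criteria can separate. Part of their solution survives in a different form. Under a nondegenerate arcsine law, the value is still the maximum of a reward rate averaged over truncations of a limiting distribution. The truncation level is now a fixed quantile of the uncontrolled process.

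Some questions remain open. Under Conditions~\ref{diff-cnd} and~\ref{c-cnd} alone, the best constant in \eqref{e:intro-general} lies between $1/12$ and $1/e$, and we have not determined it. We have no formula for $V$ when $0<\ut<1$ and Condition~\ref{arc-cnd} fails. Finally, all our criteria concern expected rewards, and no claim is made about pathwise averages.

\appendix
\section{Technical Proofs}\label{appendix}

\subsection{Proof of Proposition \ref{prop-basic}}

If $\mu(0+)>0$, then \eqref{e:1/s} and $M(0,x_0]=\infty$ would make $1/s$ negative near $0$. If $\mu(0+)<0$, then $s$ would be bounded near $0$, contrary to $S(0+)=-\infty$. Hence $\mu(0+)=0$.

For (i), apply It\^o's formula to $((X-X')^+)^4$ from time $\tau$ until either process leaves a compact subinterval of $\I$. The control terms are nonpositive, so the Lipschitz bounds and Gronwall's inequality show that the stopped process has mean zero. On bounded time intervals both paths stay in compact subsets of $\I$, so the localization can be removed.

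Part (ii) follows by taking expectations in \eqref{e:X}. The stochastic integral is a martingale because $\sigma(X)\le C(1+X_0)$.

For (iii), the generalized It\^o formula shows that
\[
f(X(t))+\langle f',H_t\rangle-f(x_0)-\int_0^tAf(X(v))\,dv
\]
is a local martingale starting from $0$. It is bounded below on $[0,T]$, and hence is a supermartingale. Since $f\ge0$ and $f'\ge0$, this gives \eqref{e:Ito}. \qed

\subsection{Proof of Lemma \ref{lem-theta}}

Let $\mathfrak p(t)$ be the transition density at $(x_0,x_0)$ with respect to $M$. By symmetry, $\mathfrak p(2t)$ is the squared $L^2(M)$-norm of the density of $X_0(t)$. Since $P_t$ is a contraction on $L^2(M)$, the function $\mathfrak p$ is nonincreasing.

Normalize the local time at $x_0$ so that its mean at time $t$ is $\int_0^t\mathfrak p(v)\,dv$. Let $n_+(t)$ be the excursion measure of the excursions above $x_0$ whose lifetime, finite or not, exceeds $t$. This function is also nonincreasing. The compensation formula for excursions \citep[Chapter~IV]{Bertoin} gives the last-exit decomposition
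\[
\theta(t)=\int_0^t\mathfrak p(v)\,n_+(t-v)\,dv=t\int_0^1\mathfrak p(tv)\,n_+(t(1-v))\,dv.
\]
Thus $\theta(t)/t$ is nonincreasing, and $\Theta(t)\ge\int_0^t(v/t)\,\theta(t)\,dv=t\theta(t)/2$. The same argument for the excursions below $x_0$ proves the second inequality. \qed

\subsection{Proof of Lemma \ref{lem-scaling}}

Since $M[x_0,\infty)=\infty$, \eqref{e:1/s} gives $1/s(x)\sim\delta M[x_0,x]$. Equivalently, $(S^{-1})'(z)\sim\delta\,\mm(z)$. By Karamata's theorem, $S^{-1}(z)\sim\alpha\delta z\,\mm(z)$, which is regularly varying with index $1/\alpha$. Inverting, and setting $z=\ell_T$, we obtain the rest of (i). The limits in (ii) then hold pointwise, and monotonicity in $z$ gives the stated uniformity.

The process $S(X_0(T\,\cdot))/\ell_T$ starts from $0$ and has generator $\frac d{d\mm_T}\frac d{dz}$. It can be realized as a Brownian motion time-changed by the inverse of $t\mapsto\frac12\int L(t,z)\,d\mm_T(z)$, where $L$ is Brownian local time. Each $L(t,\cdot)$ is continuous with compact support. These clocks therefore converge pointwise to the clock for $T=\infty$, which is continuous, strictly increasing and unbounded. Their inverses converge as well; this is the argument of \citet{Stone}.

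Consequently $U_0(T)\Rightarrow Y(1)$, where $Y$ is the diffusion started at $0$ with generator $\frac d{d\mm_\infty}\frac d{dz}$. This is a skew Bessel process in natural scale \citep{BPY,Watanabe}. That is, $2\kappa\,\Xi(Y)$ is a squared Bessel process of dimension $2\kappa$, and its excursions receive independent signs which are positive with probability $\vartheta$. At time $1$ the squared Bessel process is distributed as $2\kappa\G$. Hence $Y(1)$ has law $\pi$. \qed

\subsection{Models with Prescribed Parameters}\label{app-models}

Given $\alpha$ and $\vartheta$, let $\chi=(1/\vartheta-1)^{1/\alpha}$. Choose smooth positive functions $a_1$ and $a_2$ on $\RR$ as follows: $a_1=\Xi''$ outside $(-1,1)$, while $a_2(z)=e^z$ for $z\le-1$ and $a_2(z)=1$ for $z\ge1$. Then
\[
f(z):=\int_{-\infty}^z(z-v)\,a_1(v)\,a_2(v)\,dv
\]
is an increasing diffeomorphism of $\RR$ onto $\I$. Set $x_0=f(0)$, $\mu\circ f=a_2$ and $\sigma^2\circ f=2(f')^2/a_1$.

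In the coordinate $z=f^{-1}(x)$, the generator is $a_1^{-1}\,d^2/dz^2$. Hence $S$ is a multiple of $f^{-1}$, and the speed measure in this coordinate is a multiple of $a_1(z)\,dz$. Moreover, $\mu(0+)=\sigma(0+)=0$, $\mu(\infty)=1$, and $\sigma^2(x)\sim2x/\kappa$ as $x\to\infty$. Thus Conditions~\ref{diff-cnd} and~\ref{arc-cnd} hold with the given parameters.

\end{document}
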